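\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\WZ}{\mathcal{WZ}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Short Proofs for Characterizing Strategically Zero-Sum Bimatrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short Proofs for Strategically Zero-Sum Games}
\institute{}
\maketitle

\begin{abstract}
Pi, Heyman and Gupta gave a criterion for a bimatrix game to be
strategically equivalent to a zero-sum game via a positive affine
transformation. We prove their theorem in a few lines from one identity
between matrix entries, which also yields their linear-time algorithm.
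We then turn to strategic equivalence as defined by preferences over mixed
strategies. Under that definition the criterion is not necessary in general,
as the Prisoner's Dilemma shows. It is necessary and sufficient if each player
has some strict preference that the opponent can reverse. We prove this by a
one-paragraph argument that replaces the appeal to a theorem of Moulin and
Vial, and we give an exact characterization for the remaining games.
\end{abstract}

\section{Introduction}
Zero-sum games hold a special place in non-cooperative game theory because
linear programming solves them. For general bimatrix games, Chen et al.\
\cite{chen} showed that computing a Nash equilibrium (NE) is PPAD-complete.
It is therefore useful to recognize the games that are zero-sum in disguise.

In 1978, Moulin and Vial \cite{mv} called two games strategically equivalent
if each player ranks his or her mixed strategies in the same way in both,
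whatever the opponent plays. They related this notion to positive affine
transformations (PATs) of the payoffs and characterized the strategically
zero-sum games. Kontogiannis and Spirakis \cite{ks} later studied this class
through mutual concavity. Pi, Heyman and Gupta \cite[Theorem~1]{phg} gave a
criterion that can be tested in time linear in the size of the game. Their
proof has three cases according to the rank of a matrix, applies Wedderburn's
rank reduction formula, and builds test vectors by Gram--Schmidt
orthogonalization. The step from preferences to PATs is quoted from
\cite{mv}.

Simpler tests are known when equivalence is defined directly by a payoff
transformation. Monderer and Shapley \cite{ms} recognized potential games by
alternating sums of payoffs over four strategy profiles. Zero-sum analogues
appear in Hofbauer and Sigmund \cite[Section~11.2]{hs} and in Hwang and
Rey-Bellet \cite[Corollary~2.11]{hr1}. The shortest argument we know is also
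due to Hwang and Rey-Bellet \cite[Propositions~1 and~2]{hr2}. It uses
averaging operators, and it treats neither a rescaling of the payoffs nor the
step from preferences to payoffs.

That step has a literature of its own. Morris and Ui \cite{mu} used Farkas'
lemma to compare better-response equivalence with equivalence via a PAT, and
dominated strategies are an obstacle in their work as well. Gilboa and
Schmeidler \cite{gs} and Perea \cite{perea} proved related uniqueness results
for preferences that depend on a belief. Adler et al.\ \cite{adp} and Khan et
al.\ \cite{kps} treated strictly competitive games, where the hypothesis
compares arbitrary pairs of strategy profiles.

In this note, we first prove the theorem of \cite{phg} for equivalence via a
PAT. This is the statement that the proof in \cite{phg} addresses and that
the algorithm there decides. Our proof has no cases and uses no ranks,
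orthogonalization or averaging. Its ingredients are standard: the four-term
differences above, which \cite{phg} uses only for the implementation, and the
splitting of the sum of the payoffs as in \cite[Proposition~1]{hr2}. The
simplification is that nothing else is needed.

We then treat the definition by preferences, in whose terms the theorem is
worded in \cite{phg}. Read in that way, its ``only if'' part is false, and so
is the unconditional version of the Moulin--Vial theorem in
\cite[Lemma~1]{phg}. We prove both statements from scratch when each player
has a preference reversal, and we characterize the remaining games exactly.
No proof below relies on a cited result.\footnote{Our account of \cite{mv}
follows the restatements in \cite{phg,hg}, and we have not compared our proof
with the original one. As we recall it, the original sets aside certain
trivial games. Our counterexample concerns only the unconditional
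restatement.}

\subsection{Notation}
Bold letters are column vectors, $\vec 1_n$ is the all-ones vector, and
$\vec e_j$ is the $j$-th unit vector. We write $\Delta_n$ for the probability
simplex in $\R^n$ and $\D_n$ for the $n\times n$ diagonal matrices with
positive diagonal. The entries of a matrix $F$ are $f_{i,j}$. We put
\[
\Z_n=\{\vec z\in\R^n \mid \vec 1_n\T\vec z=0\},\qquad
\M=\{\vec 1_m\vec u\T+\vec v\vec 1_n\T \mid \vec u\in\R^n,\ \vec v\in\R^m\}.
\]
Both are linear spaces. A vector is orthogonal to $\Z_n$ exactly when it is a
multiple of $\vec 1_n$.

\subsection{Outline of the paper}
Section~\ref{sec:prelim} states the two notions of equivalence.
Section~\ref{sec:pat} proves the main theorem, derives the algorithm, and
gives an example that separates the two notions. Section~\ref{sec:pref}
treats the definition by preferences.

\section{Preliminaries}\label{sec:prelim}
A bimatrix game $(m,n,A,B)$ is given by matrices $A,B\in\R^{m\times n}$. When
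players 1 and 2 choose $\vec p\in\Delta_m$ and $\vec q\in\Delta_n$, they
receive $\vec p\T A\vec q$ and $\vec p\T B\vec q$. The game is zero-sum if
$A+B=0$.

\subsection{Strategically Equivalent Games}
Against $\vec q$, player 1 ranks $\vec p$ and $\vec p'$ by the sign of
$(\vec p-\vec p')\T A\vec q$. The positive multiples of the differences
$\vec p-\vec p'$ make up $\Z_m$. Hence $A$ and $\bar A$ give player 1 the same
rankings against every $\vec q$ exactly when
\[
\sgn(\vec w\T A\vec q)=\sgn(\vec w\T\bar A\vec q)
\qquad\text{for all }\vec w\in\Z_m,\ \vec q\in\Delta_n .
\]
We write $A\sim\bar A$ in this case. The definition of Moulin and Vial
\cite[Definition~4]{phg} then takes the following form.

\begin{definition}[Strategic equivalence]\label{def:se}
The games $(m,n,A,B)$ and $(m,n,\bar A,\bar B)$ are strategically equivalent
if $A\sim\bar A$ and $B\T\sim\bar B\T$.
\end{definition}

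\begin{definition}[Equivalence via a PAT]\label{def:pat}
The games $(m,n,A,B)$ and $(m,n,\bar A,\bar B)$ are strategically equivalent
via a PAT if
\[
\bar A=\alpha_1A+\vec 1_m\vec u\T,\qquad \bar B=\alpha_2B+\vec v\vec 1_n\T
\]
for some $\alpha_1,\alpha_2>0$, $\vec u\in\R^n$ and $\vec v\in\R^m$. We also
call the second game a PAT of the first.
\end{definition}

Definition~\ref{def:pat} implies Definition~\ref{def:se}, since
$\vec w\T\bar A=\alpha_1\vec w\T A$ for $\vec w\in\Z_m$ and
$\bar B\vec z=\alpha_2B\vec z$ for $\vec z\in\Z_n$. Strategically equivalent
games have the same best responses, and so the same NE.

\section{A Short Proof of the Zero-Sum Criterion}\label{sec:pat}
For $F\in\R^{m\times n}$, let $\hat F$ be the matrix with entries
$\hat f_{i,j}=(\vec e_i-\vec e_1)\T F(\vec e_j-\vec e_1)$. Expanding the
product gives the one identity that we need:
\begin{equation}\label{eq:id}
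f_{i,j}=f_{1,j}+(f_{i,1}-f_{1,1})+\hat f_{i,j}.
\end{equation}
The first term on the right depends only on $j$ and the second only on $i$.
Thus $\hat F=0$ implies $F\in\M$. As in \cite{phg}, let
\[
\WZ(B)=\{(\vec w,\vec z)\in\Z_m\times\Z_n \mid \vec w\T B\vec z\neq0\}.
\]
The following is \cite[Theorem~1]{phg} for equivalence via a PAT. We omit its
assumptions $A\notin\M$ and $A+B\neq0$, which are not needed.

\begin{theorem}\label{thm:main}
Let $B\notin\M$. The game $(m,n,A,B)$ is strategically equivalent via a PAT to
a zero-sum game if and only if, for every $(\vec w,\vec z)\in\WZ(B)$,
\begin{enumerate}
\item $\gamma:=-\dfrac{\vec w\T A\vec z}{\vec w\T B\vec z}>0$, and
\item $A+\gamma B\in\M$.
\end{enumerate}
If the conditions hold for one pair in $\WZ(B)$, then they hold for all pairs,
with the same $\gamma$.
\end{theorem}

\begin{proof}
We take sufficiency first. Since $B\notin\M$, some $\hat b_{i,j}$ is nonzero,
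so $\WZ(B)$ is nonempty. Suppose that the conditions hold for one pair, and
write $A+\gamma B=\vec 1_m\vec u\T+\vec v\vec 1_n\T$. Then the matrices
$A-\vec 1_m\vec u\T$ and $\gamma B-\vec v\vec 1_n\T$ form a PAT of the game,
and their sum is zero.

For necessity, suppose that
$(\alpha_1A+\vec 1_m\vec u\T)+(\alpha_2B+\vec v\vec 1_n\T)=0$ with
$\alpha_1,\alpha_2>0$. Then $A+cB\in\M$, where $c=\alpha_2/\alpha_1>0$. Every
$(\vec w,\vec z)\in\WZ(B)$ has $\vec w\T\vec 1_m=\vec 1_n\T\vec z=0$, so
$\vec w\T(A+cB)\vec z=0$. This says that $\gamma=c$, which gives both
conditions. \qed
\end{proof}

\subsection{Algorithmic Implications}
The same identity gives the running time in \cite[Theorem~3]{phg}.

\begin{algorithm}
\caption{Computing a zero-sum PAT of $(m,n,A,B)$}\label{alg}
\begin{algorithmic}[1]
\State Compute $\hat A$ and $\hat B$
\State $\gamma\gets-\hat a_{l,k}/\hat b_{l,k}$ for any $(l,k)$ with
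       $\hat b_{l,k}\neq0$, or $\gamma\gets1$ if $\hat B=0$
\State \textbf{if} $\gamma\le0$ or $\hat A+\gamma\hat B\neq0$
       \textbf{then return} ``none''
\State $\bar a_{i,j}\gets a_{i,j}-a_{1,j}-\gamma b_{1,j}$ for all $i,j$
\State \textbf{return} $(m,n,\bar A,-\bar A)$
\end{algorithmic}
\end{algorithm}

\begin{corollary}
For every game $(m,n,A,B)$, Algorithm~\ref{alg} returns a zero-sum PAT if one
exists, and ``none'' otherwise. It uses $O(mn)$ arithmetic operations and
comparisons.
\end{corollary}

\begin{proof}
If a zero-sum PAT exists, then $A+cB\in\M$ for some $c>0$, as above, so
$\hat A+c\hat B=0$. Either $\gamma=c$, or $\hat A=\hat B=0$ and $\gamma=1$.
In both cases the algorithm passes line~3. Conversely, if it passes line~3,
then $\gamma>0$, and \eqref{eq:id} gives
$A+\gamma B=\vec 1_m\vec u\T+\vec v\vec 1_n\T$ with
$u_j=a_{1,j}+\gamma b_{1,j}$ and some $\vec v$. Thus
$\bar A=A-\vec 1_m\vec u\T$ and $-\bar A=\gamma B-\vec v\vec 1_n\T$ form a
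PAT. Each line costs $O(1)$ operations per matrix entry. \qed
\end{proof}

\subsection{A Simple Example: The Prisoner's Dilemma}\label{sub:pd}
The words ``via a PAT'' cannot be deleted from Theorem~\ref{thm:main}. Let
\[
A=\begin{bmatrix}3&0\\5&1\end{bmatrix},\quad B=A\T,\qquad
\bar A=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad \bar B=\bar A\T=-\bar A .
\]
The space $\Z_2$ is spanned by $\vec w=\vec e_2-\vec e_1$. Both
$\vec w\T A\vec q=2q_1+q_2$ and $\vec w\T\bar A\vec q=q_1+q_2$ are positive on
$\Delta_2$. Hence $A\sim\bar A$, which is also the statement
$B\T\sim\bar B\T$. So $(2,2,A,B)$ is strategically equivalent to a zero-sum
game, and in particular has the same NE as that game.

However, $\vec w\T A\vec w=\vec w\T B\vec w=-1$. Thus $A,B\notin\M$ and
$\gamma=-1$, so condition~1 fails. This refutes the ``only if'' parts of
Lemma~1 and Theorem~1 of \cite{phg} when they are read with
Definition~\ref{def:se}.

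\section{Strategic Equivalence Through Preferences}\label{sec:pref}
So far we have characterized the games that have a zero-sum PAT. We now work
from Definition~\ref{def:se} alone. In the example, a player's ranking never
depends on the opponent, so nothing ties together the scales of the payoffs
against different actions of the opponent. A single reversal of a strict
preference is enough to tie all of them together. We borrow the term from
Perea \cite{perea}, where a hypothesis of this kind plays a similar role.

\begin{definition}[Preference reversal]
Player 1 has a reversal if there are $\vec w_0\in\Z_m$ and
$\vec q_+,\vec q_-\in\Delta_n$ with
\[
\vec w_0\T A\vec q_+>0>\vec w_0\T A\vec q_- .
\]
A reversal for player 2 is defined in the same way, using $B\T$.
\end{definition}

The next lemma is the form of the Moulin--Vial theorem that we need.

\begin{lemma}\label{lem:rev}
Suppose that player 1 has a reversal. Then $A\sim\bar A$ if and only if
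$\bar A=\alpha A+\vec 1_m\vec u\T$ for some $\alpha>0$ and $\vec u\in\R^n$.
\end{lemma}

\begin{proof}
Sufficiency was noted after Definition~\ref{def:pat}. Let $A\sim\bar A$, and
put $\alpha=(\vec w_0\T\bar A\vec q_+)/(\vec w_0\T A\vec q_+)>0$ and
$E=\bar A-\alpha A$. Then $\vec w_0\T E\vec q_+=0$, and on
$\Z_m\times\Delta_n$ the form $\vec w\T E\vec q$ vanishes wherever
$\vec w\T A\vec q$ does. Take any $\vec q\in\Delta_n$ with
$\vec w_0\T A\vec q<0$. The linear function $\vec w_0\T A(\cdot)$ has a zero
strictly between $\vec q_+$ and $\vec q$. The linear function
$\vec w_0\T E(\cdot)$ vanishes there and at $\vec q_+$, hence also at
$\vec q$. Now $\vec w\mapsto\vec w\T E\vec q$ vanishes on the hyperplane
$\{\vec w\in\Z_m \mid \vec w\T A\vec q=0\}$ of $\Z_m$, and at the point
$\vec w_0$ outside it. So it vanishes on $\Z_m$, that is, $E\vec q$ is a
multiple of $\vec 1_m$. This applies to $\vec q=\vec q_-$ and, for small
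$t>0$, to $\vec q=(1-t)\vec q_-+t\vec e_j$. By linearity, every column
$E\vec e_j$ is a multiple of $\vec 1_m$. \qed
\end{proof}

This already gives the theorem of \cite{phg} under Definition~\ref{def:se},
with the added hypothesis.

\begin{theorem}\label{thm:pref}
Suppose that both players have a reversal in $(m,n,A,B)$. Then the game is
strategically equivalent to a zero-sum game if and only if conditions 1 and 2
of Theorem~\ref{thm:main} hold.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rev}, applied to $A$ and to $B\T$, the strategically
equivalent games are exactly the PATs. If $B$ were
$\vec 1_m\vec u\T+\vec v\vec 1_n\T$, then for $\vec z\in\Z_n$ the value
$\vec p\T B\vec z=\vec u\T\vec z$ would not depend on $\vec p\in\Delta_m$, and
player 2 would have no reversal. So $B\notin\M$, and Theorem~\ref{thm:main}
applies. \qed
\end{proof}

A reversal for just one player is not enough. Keep $A$ and $\vec w$ from
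Section~\ref{sub:pd} and take
$B=\left[\begin{smallmatrix}0&1\\-1&-2\end{smallmatrix}\right]$. Player 2 has
a reversal because $B\vec w=(1,-1)\T$. Since $\vec w\T(-B)=(1,3)$, we have
$A\sim-B$, so the game is strategically equivalent to $(2,2,-B,B)$. Yet
$\gamma=-1/2$.

\subsection{Games Without a Reversal}
The games left out of Theorem~\ref{thm:pref} are degenerate. Suppose that
player 1 has no reversal, so that for each $\vec w\in\Z_m$ the entries of
$\vec w\T A$ are all nonnegative or all nonpositive. If row $i$ of $A$ has the
largest sum, then $(\vec e_i-\vec e_k)\T A$ is nonnegative for every $k$.
Hence $i$ is a best response to every $\vec q$, and together with a pure best
response of player 2 it forms a pure NE. For completeness, we characterize
these games too. The answer uses the diagonal scalings that
\cite[Section~4]{phg} introduces for approximating equilibria.

\begin{lemma}\label{lem:norev}
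Suppose that player 1 has no reversal. Then $A\sim\bar A$ if and only if
$\bar A=AD+\vec 1_m\vec u\T$ for some $D\in\D_n$ and $\vec u\in\R^n$.
\end{lemma}

\begin{proof}
For $\vec w\in\Z_m$ and $\vec q\in\Delta_n$, no two terms of
$\sum_j(\vec w\T A\vec e_j)q_j$ have opposite signs. Multiplying them by
positive numbers $d_j$ preserves the sign of the sum, which proves
sufficiency. Conversely, let $A\sim\bar A$ and fix $j$. The linear functions
$\vec w\mapsto\vec w\T\bar A\vec e_j$ and $\vec w\mapsto\vec w\T A\vec e_j$ on
$\Z_m$ have the same kernel and the same signs. So the first is $d_j$ times
the second for some $d_j>0$, where we take $d_j=1$ if both are zero. Thus
$\bar A\vec e_j-d_jA\vec e_j$ is a multiple of $\vec 1_m$, and
$D=\operatorname{diag}(d_1,\dots,d_n)$ is as required. \qed
\end{proof}

\begin{theorem}\label{thm:all}
An arbitrary game $(m,n,A,B)$ is strategically equivalent to a zero-sum game
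if and only if $AD_1+D_2B\in\M$ for some $D_1\in\D_n$ and $D_2\in\D_m$, where
$D_k$ is required to be a multiple of the identity if player $k$ has a
reversal.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:rev} and~\ref{lem:norev}, applied to $A$ and to $B\T$, the
strategically equivalent games are exactly those with payoffs
$AD_1+\vec 1_m\vec u\T$ and $D_2B+\vec v\vec 1_n\T$, with $D_1,D_2$ as in the
statement. These payoffs sum to zero for some $\vec u,\vec v$ if and only if
$AD_1+D_2B\in\M$. \qed
\end{proof}

\section{Conclusion}
For equivalence via a PAT, the criterion of Pi, Heyman and Gupta and its
linear-time implementation both follow from identity~\eqref{eq:id}. For
equivalence of preferences, the same criterion holds when both players have a
reversal, and the proof adds only linearity along a segment and across a
hyperplane. Otherwise the criterion can fail, and Theorem~\ref{thm:all} takes
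its place.

\end{document}
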